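# The Optimal Order of Errors Caused by Small Switching Delays in Incrementally Stable Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every switch of a periodic switched system may be late by at most $\delta$. Kido, Sedwards and Hasuo bounded the resulting error by $\underline\alpha^{-1}(O(\delta))$, where $\underline\alpha$ is the lower bound of a smooth incremental Lyapunov function. For bounded initial states and small $\delta$, we improve this to $\underline\alpha^{-1}(O(\delta^2))$ without their assumption on intermode derivatives. If $\underline\alpha(s)$ has order $s^m$, we improve their order $\delta^{1/m}$ further, to $\delta^{(2\lambda+\kappa)/(m\lambda+\kappa)}$. Here $\kappa$ is the decay rate of the Lyapunov function, and $\lambda$ bounds the rate at which trajectories separate. This order is attained for every even $m\ge4$ and all $\lambda,\kappa>0$. If the vector fields also have locally Hölder derivatives, the error is $O(\delta)$ for every $m$, and we determine its first-order coefficient. We also give bounds that assume incremental stability but no Lyapunov function.

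## 1. Introduction

**Switching Delays.** When a switched plant is controlled over a network, its mode changes arrive late. Controllers are usually designed for a model without delays. One therefore needs a bound, valid for all time, on the distance between the actual trajectory and the modeled one.

**Approximate Bisimulation for Switching Delays.** Kido, Sedwards and Hasuo (2018) obtained such a bound from an approximate bisimulation. For a period $\tau$ and delays of at most $\delta$, it reads

$$\underline\alpha^{-1}\Big(\frac{\nu\delta}{1-\mu e^{-\kappa(\tau-\delta)}}\Big).\tag{1}$$

The data $\underline\alpha,\kappa,\mu$ come from smooth incremental Lyapunov functions, with $\mu=1$ for a common one. The constant $\nu$ comes from an additional assumption.

The order of (1) in $\delta$ determines how much delay a design can tolerate. If $\underline\alpha(s)=s^4$, for instance, (1) certifies a precision $\varepsilon$ only for delays of order $\varepsilon^4$. We ask what the true order is.

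**Contributions.** All our results concern initial states in an arbitrary fixed ball, and our constants depend on that ball. Consider a common Lyapunov function with locally Lipschitz gradient and with $\underline\alpha(s)$ of order $s^m$. As $\delta\to0$, the bounds compare as follows.

| Vector fields | Error bound | Reference |
|---|---|---|
| locally Lipschitz, with the assumption on $\nu$ | $O(\delta^{1/m})$ | (1) |
| locally Lipschitz | $O(\delta^{(2\lambda+\kappa)/(m\lambda+\kappa)})$ | Thm. 5.4 |
| with locally $\sigma$-Hölder derivatives | exactly $\Gamma\delta+O(\delta^{1+\sigma})$ | Cor. 6.3 |

The rate $\lambda$ requires no new assumption, since a Lipschitz constant of the vector fields will do. The exponent in the second row is at least twice that in the first. It is optimal for every even $m\geq4$ and all $\lambda,\kappa>0$, even among systems that satisfy all the hypotheses behind (1) (Thm. 7.1).

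The upper bounds extend to multiple Lyapunov functions and to general $\underline\alpha$. Thms. 5.2 and 6.2 use no Lyapunov function at all.

The proofs for §§4–6 are in Appendix A. Appendix B contains a further lower bound.

## 2. Switched Systems

We write $\|\cdot\|$ for the Euclidean norm, and $s^+=\max(s,0)$.

**Definition 2.1 (switched system).** A *switched system* consists of a finite set $P$ of modes and, for each $p\in P$, a locally Lipschitz, forward complete vector field $f_p$ on $\mathbb R^n$.

Let $0\le\delta<\tau$. Take an initial state $x_0$, a mode sequence $\mathbf p=(p_k)_{k\ge0}$, and delays $d_k\in[0,\delta]$ with $d_0=0$.

- The *nominal trajectory* $x(t)=\varphi^{\mathbf p}_t(x_0)$ follows $f_{p_k}$ on $[k\tau,(k+1)\tau)$.
- The *delayed trajectory* $y(t)$ also starts at $x_0$. It follows $f_{p_k}$ on $[k\tau+d_k,(k+1)\tau+d_{k+1})$.

These trajectories make up the systems $\Sigma_\tau$ and $\Sigma_{\tau,\delta}$, respectively. We put $x_k=x(k\tau)$ and $y_k=y(k\tau)$.

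**Definition 2.2 (error).** Fix $R>0$ for the rest of the paper. We define

$$\operatorname{err}(x_0,\mathbf p,\delta)=\sup_{(d_k),\,t\ge0}\|y(t)-x(t)\|,\qquad E(\delta)=\sup_{\|x_0\|\le R,\ \mathbf p}\operatorname{err}(x_0,\mathbf p,\delta).$$

Asymptotic notation refers to $\delta\to0$ with the system, $\tau$ and $R$ fixed.

## 3. Transition Systems and Approximate Bisimulation

We recall the transition system $T(\Sigma_{\tau,\delta})$ of Kido et al. (2018). Its states are triples $(x,t,p)$ with $t$ in a window $[k\tau,k\tau+\delta]$. A transition labeled $p$ leads from $(x,t,p)$ to $(x',t',p')$ if $t'$ lies in the next window and $f_p$ carries $x$ to $x'$ in time $t'-t$. As initial states we take $(x_0,0,p)$ with $\|x_0\|\le R$. The case $\delta=0$ gives $T(\Sigma_\tau)$.

For $t$ in the $k$-th window, the distance from $(y,t,p)$ to $(x,k\tau,p)$ is $\|y-\tilde x\|$, where $f_p$ carries $x$ to $\tilde x$ in time $t-k\tau$. All other distances are infinite.

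Two transition systems are *approximately bisimilar with precision $\varepsilon$* (Girard and Pappas, 2007) if there is a relation between their states with three properties:

- Related states are within distance $\varepsilon$.
- Related states can match each other's transitions, with equal labels and related targets.
- Each initial state is related to an initial state of the other system.

**Lemma 3.1.** *If $E(\delta)\le\varepsilon$, then $T(\Sigma_{\tau,\delta})$ and $T(\Sigma_\tau)$ are approximately bisimilar with precision $\varepsilon$.*

*Proof.* Relate $(y(k\tau+d_k),k\tau+d_k,p_k)$ to $(x_k,k\tau,p_k)$, for every $k$ and every pair of trajectories in Def. 2.2. The distance is $\|y(k\tau+d_k)-x(k\tau+d_k)\|\le\varepsilon$. The two states depend only on modes and delays of index at most $k$. A transition of either system is therefore matched by choosing the same next mode in the other. Taking $k=0$ relates the initial states. ∎

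It thus suffices to bound $E(\delta)$. Each of our bounds can serve as the first precision in the two-step synthesis workflow of Kido et al.

## 4. Incremental Stability

By a $\mathcal{KL}$ function we mean a continuous $\beta(r,t)\geq0$ that is nondecreasing in $r$, nonincreasing in $t$, zero at $r=0$, and tends to $0$ as $t\to\infty$. A $\mathcal K_\infty$ function is an increasing homeomorphism of $[0,\infty)$.

**Definition 4.1.** $\Sigma_\tau$ is *incrementally globally uniformly asymptotically stable* ($\delta$-GUAS) with bound $\beta\in\mathcal{KL}$ if

$$\|\varphi^{\mathbf p}_t(x)-\varphi^{\mathbf p}_t(x')\|\le\beta(\|x-x'\|,t)\quad\text{for all }x,x',\mathbf p,t.$$

The $\delta$ in this name is unrelated to the delay bound.

**Definition 4.2.** A *certificate* is a family of functions $V_p:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with locally Lipschitz gradients such that, for all $p,q,x,x'$,

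$$\underline\alpha(\|x-x'\|)\le V_p(x,x')\le\overline\alpha(\|x-x'\|),\qquad V_p\le\mu V_q,$$

$$\frac{\partial V_p}{\partial x}f_p(x)+\frac{\partial V_p}{\partial x'}f_p(x')\le-\kappa V_p .$$

Here $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and $\mu\ge1$, and we require $\kappa':=\kappa-(\log\mu)/\tau>0$. A common Lyapunov function is the case $\mu=1$, where $\kappa'=\kappa$.

Given a certificate, for $t\in[k\tau,(k+1)\tau]$ we have

$$V_{p_k}\big(\varphi_t^{\mathbf p}(x),\varphi_t^{\mathbf p}(x')\big)\le\mu^ke^{-\kappa t}V_{p_0}(x,x')\le e^{-\kappa't}V_{p_0}(x,x').\tag{2}$$

Hence $\Sigma_\tau$ is $\delta$-GUAS with $\beta(r,t)=\underline\alpha^{-1}(e^{-\kappa't}\,\overline\alpha(r))$, as shown by Girard, Pola and Tabuada (2010).

The following is the result we improve. It is not used in our proofs.

**Theorem 4.3 (Kido et al., 2018, Thms. 5.5 and 6.3).** *Assume a smooth certificate with $\mu e^{-\kappa(\tau-\delta)}<1$. Assume also that, for some $\nu\geq0$,*

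$$\frac{\partial V_q}{\partial x}f_p(x)+\frac{\partial V_q}{\partial x'}f_q(x')\le\nu\quad\text{for all }p\ne q\text{ and all }x,x'.\tag{3}$$

*Then $\operatorname{err}(x_0,\mathbf p,\delta)$ is at most (1), for all $x_0$ and $\mathbf p$.*

We can do without (3) because trajectories are automatically bounded.

**Lemma 4.4.** *If $\Sigma_\tau$ is $\delta$-GUAS, then the nominal trajectories starting in a bounded set are uniformly bounded.*

For a $\delta$-GUAS system we can therefore fix the following data.

- $R_1$ bounds the norm of all nominal trajectories with $\|x_0\|\le R$.
- $B$ is the closed ball of radius $R_1+2$ about $0$.
- $B'$ is a closed ball containing all nominal trajectories from $B$. It also contains, up to time $\tau$, all trajectories from $B$ with at most one switch.
- $L>0$ is a Lipschitz constant of all $f_p$ on $B'$.
- $c=e^{L\tau}\max_{p,q}\max_{B'}\|f_p-f_q\|$.

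**Definition 4.5 (expansion rate).** Let

$$\omega(r,t)=\sup\{\|\varphi^{\mathbf p}_t(x)-\varphi^{\mathbf p}_t(x')\| : x,x'\in B,\ \|x-x'\|\le r,\ \mathbf p\text{ arbitrary}\}.$$

A number $\lambda>0$ is an *expansion rate*, with constant $D\ge1$, if $\omega(r,t)\le De^{\lambda t}r$ for all $r,t$. We then put $C_\lambda=cD/(1-e^{-\lambda\tau})$.

By Gronwall's inequality, $L$ is an expansion rate with $D=1$.

## 5. Error Bounds for Delays I: Lipschitz Vector Fields

We treat old and recent delays separately. For $t\ge j\tau$, let $z^j(t)$ be the trajectory that starts from $y_j$ at time $j\tau$ and follows $\mathbf p$ without delays.

**Lemma 5.1.** *Let $\Sigma_\tau$ be $\delta$-GUAS, $\|x_0\|\le R$ and $c\delta\le1$. Suppose that $\|y_j-x_j\|\le1$ for all $j\le k$. Then for $t\in[k\tau,(k+1)\tau]$ and $0\le i\le k$,*

$$\|y(t)-z^i(t)\|\le c\delta+\sum_{j=i+1}^{k}\omega(c\delta,t-j\tau).\tag{4}$$

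*If $\lambda$ is an expansion rate, the right-hand side is at most $C_\lambda\delta e^{\lambda(k-i)\tau}$.*

This already gives a bound from incremental stability alone.

**Theorem 5.2.** *Let $\Sigma_\tau$ be $\delta$-GUAS with bound $\beta$. For every integer $M\ge1$,*

$$E(\delta)\le\beta(1,M\tau)+c\delta+\sum_{l=0}^{M-1}\beta(c\delta,l\tau),$$

*provided that the right-hand side is at most $1$. In particular, $E(\delta)\to0$ as $\delta\to0$.*

Now assume a certificate. Condition (3) allows each delay to add $\nu\delta$ to $V_p$. However, a nonnegative smooth function has a small gradient wherever it is small, so the actual increase is less. The next lemma is a form of this observation, which is due to Glaeser (1963).

Let $H>0$ bound all $\|\nabla V_p\|$ on $B'\times B'$. Let it also be a Lipschitz constant of all $\nabla V_p$ on the closed $1$-neighborhood of that set.

**Lemma 5.3.** *For $z\in B'\times B'$ and $\|h\|\le1$,*

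$$\sqrt{V_p(z+h)}\le\sqrt{V_p(z)}+\sqrt{H/2}\,\|h\|.$$

Our main theorem combines the two lemmas.

**Theorem 5.4.** *Assume a certificate, and let $\lambda$ be an expansion rate. Put*

$$C=\frac{2\mu Hc^2}{(1-e^{-\kappa'\tau/2})^2},$$

*and let $\delta<\tau$ satisfy $c\delta\le1$ and $C\delta^2\le\underline\alpha(1)$.*

*(a) We have $E(\delta)\le\underline\alpha^{-1}(C\delta^2)$.*

*(b) For every integer $M\ge0$,*

$$E(\delta)\le\underline\alpha^{-1}\big(C\delta^2e^{-\kappa'M\tau}\big)+C_\lambda\,\delta\,e^{\lambda M\tau}.$$

*(c) If $\underline\alpha(s)\ge\alpha_0s^m$ on $[0,1]$ for some $\alpha_0>0$ and $m\ge2$, then*

$$E(\delta)=O(\delta^{\gamma}),\qquad\gamma=\frac{2\lambda+\kappa'}{m\lambda+\kappa'}.$$

Whenever Thm. 4.3 applies with $\nu>0$, the bound in (a) is strictly smaller than (1) for all sufficiently small $\delta>0$.

## 6. Error Bounds for Delays II: Differentiable Vector Fields

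The exponent $\gamma$ tends to $1$ as $\lambda\to0$. Under a mild regularity assumption, incremental stability itself allows $\lambda$ to be taken arbitrarily small.

**Lemma 6.1.** *Let $\Sigma_\tau$ be $\delta$-GUAS, and let each $f_p$ have a locally $\sigma$-Hölder derivative, where $0<\sigma\le1$. Then every $\lambda>0$ is an expansion rate.*

Along a nominal trajectory, put $F(t)=Df_{p_k}(x(t))$ on $[k\tau,(k+1)\tau)$. Let $\Phi(t,s)$ be the transition matrix of $\dot e=F(t)e$. We define

$$\Delta_k=f_{p_{k-1}}(x_k)-f_{p_k}(x_k),\qquad
\Gamma(x_0,\mathbf p)=\sup_{t\ge0,\ \|\xi\|=1}\ \sum_{1\le k\le t/\tau}\big(\xi^{\top}\Phi(t,k\tau)\Delta_k\big)^+ .$$

**Theorem 6.2.** *Under the assumptions of Lem. 6.1, with bound $\beta$, at least one of the following holds.*

*(i) $\Gamma(x_0,\mathbf p)$ is bounded over $\|x_0\|\le R$ and all $\mathbf p$. Uniformly over these,*

$$\operatorname{err}(x_0,\mathbf p,\delta)=\Gamma(x_0,\mathbf p)\,\delta+O(\delta^{1+\sigma}).$$

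*(ii) We have $t^{-1}\log\beta(1,t)\to0$ as $t\to\infty$. Moreover, for every $N>0$ and all sufficiently small $\delta$,*

$$E(\delta)\le(1+\sqrt\delta)\,\beta\big(1,N\log(1/\delta)\big).$$

**Corollary 6.3.** *Assume a certificate, and let each $f_p$ have a locally $\sigma$-Hölder derivative.*

*(a) If $\underline\alpha(s)\ge\alpha_0s^m$ on $[0,1]$ for some $\alpha_0,m>0$, then $E(\delta)=\Gamma\delta+O(\delta^{1+\sigma})$. Here $\Gamma<\infty$ is the supremum of $\Gamma(x_0,\mathbf p)$ over $\|x_0\|\le R$ and all $\mathbf p$.*

*(b) For arbitrary $\underline\alpha$, either the same expansion holds, or $E(\delta)\le(1+\sqrt\delta)\,\underline\alpha^{-1}(\delta^N)$ for every $N$ and all sufficiently small $\delta$.*

Appendix B shows that no fixed function $N(\delta)\to\infty$ can replace the constant $N$ in Thm. 6.2(ii).

## 7. Examples

### 7.1 A System Attaining the Bound

**Theorem 7.1.** *Let $\tau,\lambda,\kappa>0$, and let $m\ge4$ be even. There are a planar two-mode system and a radius $R$ with the following properties.*

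- *It has a real-analytic common Lyapunov function with rate $\kappa$ and $\underline\alpha(s)=2^{1-m/2}s^m$. This function satisfies (3).*
- *The number $\lambda$ is an expansion rate.*
- *Its error is $E(\delta)=\Theta\big(\delta^{(2\lambda+\kappa)/(m\lambda+\kappa)}\big)$.*

The rest of this subsection is the proof.

**System Description.** Put $a=(2\lambda+\kappa)/(m-2)$ and $\Lambda=16(m\lambda+\kappa+1)$. Define

$$r(v)=\frac{|v|}{\sqrt{1+v^2}},\qquad\psi(u,r)=\frac{u|u|}{r+|u|},\qquad\psi(0,0)=0.$$

The modes $p\in\{0,1\}$ are

$$\dot u=\lambda u-\Lambda\,\psi(u,r(v))+p,\qquad\dot v=-av(1+v^2).$$

The function $r$ is $1$-Lipschitz, and $\dot r=-ar$ along solutions. With $q=|u|/(r+|u|)$, we have

$$\partial_u\psi=q(2-q)\in[q,1],\qquad|\partial_r\psi|=q^2\le q.$$

So $\psi$ is Lipschitz, and both modes are locally Lipschitz and forward complete. In mode $0$, small values of $u$ grow at rate $\lambda$ inside a strip whose width shrinks at rate $a$.

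**Analysis.** Take two solutions $(u,v)$ and $(u',v')$ in the same mode. Put $U=u-u'$, $Y=v-v'$, $r=r(v)$ and $\zeta=|U|/(r+|U|)$, with $\zeta=0$ if $U=0$. We claim that

$$U\big(\psi(u,r)-\psi(u',r(v'))\big)\ge\zeta U^2/16-7Y^2.\tag{5}$$

If $|U|\le2|Y|$, the left-hand side is at least $-|U|(|U|+|Y|)\ge-6Y^2$, and (5) follows.

Otherwise, integrate along the segment from $(u',r(v'))$ to $(u,r)$. The left-hand side is at least $U^2/2$ times the mean of $q$ on the segment. The second coordinate is at most $r+|U|/2$ throughout. On at least half of the segment the first coordinate has modulus at least $|U|/4$, and there $q\ge\zeta/4$. This proves (5).

Consequently,

$$\tfrac{d}{dt}U^2\le(2\lambda-\Lambda\zeta/8)U^2+14\Lambda Y^2,\qquad\tfrac d{dt}Y^2\le-2aY^2.\tag{6}$$

The quantity $U^2+(7\Lambda/a)Y^2$ therefore grows at rate at most $2\lambda$. Hence $\lambda$ is an expansion rate.

*The Lyapunov function.* Let $V_0=r^{m-2}U^2+U^m$ and $V_1=r^{m-2}Y^2+Y^m$. By (6) and the identity $(m-2)a=2\lambda+\kappa$,

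$$\dot V_0+\kappa V_0\le(m\lambda+\kappa)U^m-\tfrac\Lambda8\zeta V_0+14\Lambda r^{m-2}Y^2+7m\Lambda U^{m-2}Y^2 .$$

We have $\zeta V_0\ge\frac12|U|^3\max(r,|U|)^{m-3}\ge\frac12U^m$. So the first two terms add up to at most $-U^m$. Young's inequality applied to the last term now gives $\dot V_0+\kappa V_0\le c_1V_1$ for a constant $c_1$.

Also $\dot V_1\le-maV_1$, and $ma>\kappa$. Choose $c_2\ge1$ with $c_2(ma-\kappa)\ge c_1$. Then $V=V_0+c_2V_1$ satisfies $\dot V\le-\kappa V$.

Since $m$ is even, $V$ is real analytic. With $s=\sqrt{U^2+Y^2}$, we have

$$2^{1-m/2}s^m\le V\le(1+c_2)(s^2+s^m).$$

If the two solutions use different modes, then

$$\dot V\le-\kappa V+|\partial_uV|\le-\kappa U^m+2|U|+m|U|^{m-1}.$$

This is bounded above, so (3) holds.

*The error.* Take $\mathbf p=(1,0,0,\dots)$ and $v(0)=1$. Choose $u(0)$ so that the nominal solution has $u(\tau)=0$. This is possible because the $u$-equation is globally Lipschitz and can be solved backward. Let $R$ be at least the norm of this initial state. The nominal $u$ vanishes for all $t\ge\tau$.

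Delay the only switch by $\delta$. For small $\delta$, the delayed solution has $u(\tau+\delta)\ge\delta/2$. From then on, $w=u/r$ is positive and satisfies

$$\dot w\ge(\lambda+a)w-\Lambda w^2,\qquad\text{that is,}\qquad\tfrac d{dt}(1/w)\le-(\lambda+a)/w+\Lambda .$$

Initially $1/w\le2/\delta$. At the time $t^*=\tau+\delta+\log(1/\delta)/(\lambda+a)$ we therefore have

$$\frac1w\le2+\frac{\Lambda}{\lambda+a},\qquad r\ge r(1)\,e^{-2a\tau}\,\delta^{a/(\lambda+a)}.$$

So $u(t^*)=wr$ is at least a constant times $\delta^{a/(\lambda+a)}$. Finally, $a/(\lambda+a)=(2\lambda+\kappa)/(m\lambda+\kappa)$. Thm. 5.4(c) gives the matching upper bound. ∎

### 7.2 The Boost DC-DC Converter

**System Description.** We take the rescaled converter of Girard et al. (2010), with the constants established by Kido et al. (2018). Both modes are affine. They contract at rate $\kappa=0.014$ in a norm $\|\cdot\|_*$ with $\|x\|\le\|x\|_*\le1.0127\|x\|$.

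On the safe region $\mathcal S=[1.3,1.7]\times[5.7,5.8]$, condition (3) holds for this norm with $\nu=0.41$. Letting $x'\to x$ in (3) gives $\|f_{\rm ON}-f_{\rm OFF}\|_*\le\nu$ on $\mathcal S$. For $\tau=0.5$ and $\delta=0.0005$, Kido et al. obtain the error bound $0.0294176$.

**Analysis.** That bound is already linear in $\delta$, but its constant can be nearly halved. The reason is that delaying all switches equally amounts to a time shift.

We have $f_{\rm ON}(x)=((1-0.05x_1)/3,\,-x_2/70.35)$, so $\|f_{\rm ON}\|_*\le0.33$ on $\mathcal S$. Both modes thus have speed at most $0.74$ there.

Suppose that the nominal trajectory stays in $\mathcal S$, and put $e(t)=\|y(t+\delta/2)-x(t)\|_*$. Then $e(0)\le0.37\delta$. For each $k$, the modes of the two compared trajectories differ only on an interval of length at most $\delta/2$ inside $[k\tau-\delta/2,k\tau+\delta/2]$. Almost everywhere, $\dot e\le-\kappa e+\nu$ on these intervals and $\dot e\le-\kappa e$ outside them.

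Summing the geometric series and adding $\|x(t+\delta/2)-x(t)\|_*\le0.37\delta$, we get

$$\|y(t)-x(t)\|\le0.74\,\delta+\frac{\nu\delta}{2(1-e^{-\kappa(\tau-\delta)})}<0.0151\quad\text{for all }t.$$

## 8. Related Work

The model, the transition systems and the period-by-period Lyapunov recursion are those of Kido et al. (2018), who build on Girard et al. (2010). Their bound is uniform over all initial states, which ours are not. It may also be numerically smaller when $\delta$ is not small.

A companion paper (Kido et al., 2017) bounds the Skorokhod distance, which allows trajectories to be retimed. The shift in §7.2 is in the same spirit. The uniform distance dominates the Skorokhod distance, so our upper bounds apply to the latter too. So does the lower bound of Thm. 7.1, because the nominal $u$ vanishes after $\tau$ while $t^*\to\infty$. Pola et al. (2010) construct symbolic models of time-delay systems, which is a different goal.

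Our proofs use several classical ideas.

- Lem. 5.1 is the telescoping argument of numerical analysis known as Lady Windermere's fan (Hairer et al., 1993).
- The convergence $E(\delta)\to0$ is an incremental version of total stability (Hahn, 1967).
- Lem. 5.3 is Glaeser's inequality.
- Lem. A.1 below adapts the argument that linear instability implies nonlinear instability (Henry, 1981, Thm. 5.1.5; see Gallay et al., 2017, for its history). The time $T$ in its proof is selected as in Pliss (1972).

Linear perturbation bounds are standard when contraction is assumed (Lohmiller and Slotine, 1998; see di Bernardo et al., 2011, for contraction of switched systems). The derivative $\Phi(t,k\tau)\Delta_k$ is familiar from switching-time optimization (Egerstedt et al., 2006).

We claim no novelty for these tools. Our contribution is the resulting bounds on delay errors and the constructions that match them.

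## 9. Conclusions and Future Work

We studied small delays and bounded initial states. For locally Lipschitz modes and a common Lyapunov function of even order $m\geq4$, the worst-case error has order exactly $\delta^{(2\lambda+\kappa)/(m\lambda+\kappa)}$. If the modes have Hölder derivatives, the error is at most linear and its first-order coefficient is $\Gamma$.

Two questions remain open. We do not know whether Cor. 6.3(a) holds, with remainder $o(\delta)$, for vector fields that are merely $C^1$. Nor have we proved a lower bound matching Thm. 5.4(b) for general $\underline\alpha$.

## Appendix A. Proofs of the Error Bounds

### A.1 Lipschitz vector fields

**Proof of Lem. 4.4.** Choose an integer $l\geq1$ with $\beta(1,l\tau)\le1/2$. Let $b$ bound $\|\varphi^{\mathbf p}_t(0)\|$ for $t\le l\tau$. Such a bound exists because only finitely many prefixes of $\mathbf p$ matter.

Divide the segment from $0$ to $x$ into $\lceil\|x\|\rceil$ pieces of length at most $1$. Applying Def. 4.1 to each piece gives

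$$\|\varphi^{\mathbf p}_{l\tau}(x)\|\le b+(\|x\|+1)/2.$$

So every ball about $0$ of radius $R_0\ge2b+1$ is invariant under all the maps $\varphi^{\mathbf p}_{l\tau}$. Between multiples of $l\tau$, trajectories from this ball have norm at most $b+\beta(R_0,0)$. ∎

**Proof of Lem. 5.1.** For $j\le k$ we have $\|y_j\|\le R_1+1$. On $[j\tau,(j+1)\tau]$, both $y$ and $z^j$ stay in $B'$, and their modes differ for a time of at most $\delta$. Gronwall's inequality gives

$$\|y(s)-z^j(s)\|\le c\delta\qquad(j\tau\le s\le(j+1)\tau).\tag{7}$$

In particular, for $1\le j\le k$, the points $z^j(j\tau)=y_j$ and $z^{j-1}(j\tau)$ lie in $B$ and are within $c\delta$ of each other. Hence $\|z^j(t)-z^{j-1}(t)\|\le\omega(c\delta,t-j\tau)$. Now (4) follows from

$$y-z^i=(y-z^k)+\sum_{j=i+1}^k(z^j-z^{j-1}).$$

Since $t-j\tau\le(k-j+1)\tau$, the right-hand side of (4) is at most $cD\delta\sum_{l=0}^{k-i}e^{\lambda l\tau}\le C_\lambda\delta e^{\lambda(k-i)\tau}$. ∎

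**Proof of Thm. 5.2.** Let $b\le1$ be the claimed bound, so that $c\delta\le1$. Assume inductively that $\|y_j-x_j\|\le1$ for $j\le k$. Let $t\in[k\tau,(k+1)\tau]$ and $i=\max(k-M,0)$.

If $i=0$, then $z^i=x$. Otherwise $\|z^i(t)-x(t)\|\le\beta(1,M\tau)$. Adding (4) and using $\omega\le\beta$ gives $\|y(t)-x(t)\|\le b$. This closes the induction.

For the last claim, first choose $M$ large and then let $\delta\to0$. ∎

**Proof of Lem. 5.3.** For $\|h\|\le1$, we have

$$0\le V_p(z+h)\le V_p(z)+\nabla V_p(z)\cdot h+\tfrac H2\|h\|^2 .$$

The choice $h=-\nabla V_p(z)/H$ is admissible, and it gives $\|\nabla V_p(z)\|^2\le2HV_p(z)$. For general $h$, the right-hand side is therefore at most $\big(\sqrt{V_p(z)}+\sqrt{H/2}\,\|h\|\big)^2$. ∎

**Proof of Thm. 5.4.** (a) Put $\vartheta=e^{-\kappa'\tau/2}=\sqrt\mu\,e^{-\kappa\tau/2}$ and $\ell=c\sqrt{H/2}$. Let

$$w_k=\sqrt{V_{p_k}(y_k,x_k)},\qquad\bar w=\frac{\sqrt\mu\,\ell\delta}{1-\vartheta}.$$

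Note that $4\bar w^2=C\delta^2$. We prove $w_k\le\bar w$ by induction, starting from $w_0=0$.

Suppose that it holds up to $k$. Then $\|y_j-x_j\|\le\underline\alpha^{-1}(C\delta^2)\le1$ for $j\le k$, so (7) applies. For $t\in[k\tau,(k+1)\tau]$, Lem. 5.3 at the point $(z^k(t),x(t))$ gives

$$\sqrt{V_{p_k}(y(t),x(t))}\le\sqrt{V_{p_k}(z^k(t),x(t))}+\ell\delta\le e^{-\kappa(t-k\tau)/2}w_k+\ell\delta .\tag{8}$$

At $t=(k+1)\tau$ this yields $w_{k+1}\le\vartheta w_k+\sqrt\mu\,\ell\delta\le\bar w$, which closes the induction.

The right-hand side of (8) is at most $2\bar w$. Hence $\underline\alpha(\|y(t)-x(t)\|)\le C\delta^2$ for all $t$.

(b) Let $t\in[k\tau,(k+1)\tau]$ and $i=\max(k-M,0)$. By (a), Lem. 5.1 applies and gives $\|y(t)-z^i(t)\|\le C_\lambda\delta e^{\lambda M\tau}$. If $i=0$, then $z^i=x$. Otherwise (2) gives

$$\underline\alpha(\|z^i(t)-x(t)\|)\le e^{-\kappa'M\tau}w_i^2\le C\delta^2e^{-\kappa'M\tau}.$$

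The triangle inequality finishes the proof.

(c) For $\delta<1$, put $T=\frac{m-2}{m\lambda+\kappa'}\log(1/\delta)$ and $M=\lceil T/\tau\rceil$. Then

$$\delta e^{\lambda T}=(\delta^2e^{-\kappa'T})^{1/m}=\delta^\gamma .$$

Since $\underline\alpha^{-1}(s)\le(s/\alpha_0)^{1/m}$ for $s\le\underline\alpha(1)$, both terms in (b) are $O(\delta^\gamma)$. ∎

### A.2 Differentiable vector fields

We now work under the assumptions of Lem. 6.1. Let $K$ be the closure of the set of all points $\varphi^{\mathbf p}_{k\tau}(x)$ with $x\in B$ and $k\geq0$. Then $B\subseteq K\subseteq B'$, and $K$ is invariant under each one-period map. Put

$$A_k=\max_{x\in K,\ \mathbf p}\|D\varphi^{\mathbf p}_{k\tau}(x)\|.$$

This sequence is submultiplicative. So $\chi=\lim k^{-1}\log A_k$ exists, and $A_k\ge e^{\chi k}$ for all $k$.

**Lemma A.1.** *We have $\chi\le0$. If $\chi=0$, then $t^{-1}\log\beta(1,t)\to0$.*

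*Proof.* For $x\in K$, write $J_k=D\varphi^{\mathbf p}_{k\tau}(x)$ and $u_k=\varphi^{\mathbf p}_{k\tau}(x+h)-\varphi^{\mathbf p}_{k\tau}(x)$.

By the variational equation and Gronwall's inequality, the one-period maps have $\sigma$-Hölder derivatives on bounded sets. Discrete variation of constants therefore gives a constant $C_1$ such that

$$\|u_k-J_kh\|\le C_1\sum_{j<k}A_{k-j-1}\|u_j\|^{1+\sigma},\tag{9}$$

as long as $\|u_j\|\le1$ for all $j<k$.

*Suppose that $\chi>0$.* Choose $0<\chi_-<\chi<\chi_+<(1+\sigma)\chi_-$, and choose $C_0$ with $A_k\le C_0e^{\chi_+k}$ for all $k$.

Given $l$, pick $x$, $\mathbf p$ and a unit vector $\xi$ with $\|J_l\xi\|=A_l$. Let $T$ maximize $\|J_k\xi\|e^{-\chi_-k}$ over $0\le k\le l$. Then $\|J_T\xi\|\ge e^{(\chi-\chi_-)l}$.

For $0<\eta\le1/2$, put $h=\eta\xi/\|J_T\xi\|$ and $\eta_k=\eta e^{-\chi_-(T-k)}$. By the choice of $T$, we have $\|J_kh\|\le\eta_k$ for $k\le T$, with equality at $k=T$.

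Suppose that $\|u_j\|\le2\eta_j$ for all $j<k$, where $k\le T$. Then the right-hand side of (9) is at most

$$C_1C_0(2\eta_k)^{1+\sigma}\sum_{i\ge1}e^{(\chi_+-(1+\sigma)\chi_-)i}=C_2\,\eta_k^{1+\sigma}.$$

The constant $C_2$ is independent of $l$ and $\eta$. Fix $\eta$ with $C_2\eta^\sigma\le1/2$. By induction, $\|u_k-J_kh\|\le\eta_k/2$ for all $k\le T$.

Hence $\beta(\|h\|,0)\ge\|u_T\|\ge\eta/2$. But $h\to0$ as $l\to\infty$, which is a contradiction.

*Suppose that $\chi=0$.* Let $\varepsilon>0$, and choose $C_0\geq1$ with $1\le A_k\le C_0e^{\varepsilon k}$ for all $k$.

For large $l$, put $\eta=e^{-4\varepsilon l/\sigma}$. Pick $x$, $\mathbf p$ and $h$ with $\|h\|=\eta$ and $\|J_lh\|\ge\eta$. Put $\bar u=2C_0e^{\varepsilon l}\eta$, which is at most $1$ for large $l$.

Suppose that $\|u_j\|\le\bar u$ for all $j<k$, where $k\le l$. Then the right-hand side of (9) is at most

$$C_1\,l\,C_0e^{\varepsilon l}\,\bar u^{1+\sigma}\le4C_1C_0^3\,l\,e^{-\varepsilon l}\eta\le\eta/2$$

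for large $l$. This gives $\|u_k\|\le\bar u$, so the induction continues up to $k=l$.

We conclude that $\beta(1,l\tau)\ge\|u_l\|\ge\frac12e^{-4\varepsilon l/\sigma}$ for all large $l$. Since $\varepsilon$ is arbitrary and $\beta(1,\cdot)$ is nonincreasing, the claim follows. ∎

**Proof of Lem. 6.1.** The ball $B$ is convex and lies in $K$. Hence $\omega(r,t)\le e^{L\tau}A_{\lfloor t/\tau\rfloor}\,r$. The claim follows from $\chi\le0$. ∎

**Proof of Thm. 6.2.** By Thm. 5.2, we may take $\delta$ so small that $E(\delta)\le1$ and $c\delta\le1$. Then Lem. 5.1 applies at all times.

*The case $\chi=0$.* The first claim of (ii) is Lem. A.1. Splitting at $i=\max(k-M,0)$ as before gives

$$E(\delta)\le\beta(1,M\tau)+C_\lambda\delta e^{\lambda M\tau}.$$

Take $\lambda=1/(4N)$ and $M=\lceil N\log(1/\delta)/\tau\rceil$. The second term is then $O(\delta^{3/4})$. By Lem. A.1, $\beta(1,N\log(1/\delta))\ge\delta^{1/8}$ for small $\delta$. This proves (ii).

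*The case $\chi<0$.* We have $x_k\in K$ and $\|F(t)\|\le L$. So there are $C_3,\varsigma>0$, independent of $x_0$ and $\mathbf p$, with

$$\|\Phi(t,s)\|\le C_3e^{-\varsigma(t-s)}\quad(t\ge s),\qquad\omega(r,t)\le C_3e^{-\varsigma t}r.$$

Thus $\Gamma(x_0,\mathbf p)$ is uniformly bounded. Moreover, (4) with $i=0$ shows that $e=y-x$ is $O(\delta)$. This estimate and those below are uniform in $x_0$, $\mathbf p$, the delays and $t$.

Outside the intervals $I_k=[k\tau,k\tau+d_k)$, we have $\dot e=Fe+O(\delta^{1+\sigma})$. On $I_k$, both trajectories are within $O(\delta)$ of $x_k$, so $\dot e=Fe+\Delta_k+O(\delta)$. Also $\Phi(t,s)=\Phi(t,k\tau)(I+O(\delta))$ for $s\in I_k$.

Variation of constants and the exponential decay of $\Phi$ now give

$$e(t)=\sum_{1\le k\le t/\tau}\min(d_k,t-k\tau)\,\Phi(t,k\tau)\Delta_k+O(\delta^{1+\sigma}).\tag{10}$$

All the coefficients lie in $[0,\delta]$. This proves the upper bound in (i).

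For the lower bound, fix $t$ and a unit vector $\xi$. For $1\le k\le t/\tau$, put $d_k=\delta$ if $\xi^\top\Phi(t,k\tau)\Delta_k>0$. Set all other delays to $0$.

Let $t'=\max(t,\lfloor t/\tau\rfloor\tau+\delta)$. This time lies in the same period as $t$, and $\Phi(t',t)=I+O(\delta)$. Evaluating (10) at $t'$ gives

$$\xi^\top e(t')=\delta\sum_{1\le k\le t/\tau}\big(\xi^\top\Phi(t,k\tau)\Delta_k\big)^++O(\delta^{1+\sigma}).$$

Taking the supremum over $t$ and $\xi$ proves (i). ∎

**Proof of Cor. 6.3.** Apply Thm. 6.2 with $\beta(1,t)=\underline\alpha^{-1}(e^{-\kappa't}\,\overline\alpha(1))$. In (a) this function decays exponentially, which excludes alternative (ii). For (b), note that $\beta(1,N'\log(1/\delta))\le\underline\alpha^{-1}(\delta^N)$ for $N'=(N+1)/\kappa'$ and small $\delta$. ∎

## Appendix B. Another Example: Slow Convergence

**Theorem B.1.** *Let $N(\delta)\to\infty$ as $\delta\to0$, and let $\tau=1/4$ and $R=2$. There are a planar two-mode system with $C^\infty$ vector fields, $\delta$-GUAS with some bound $\beta$, and a sequence $\delta_j\to0$ such that*

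$$\frac{E(\delta_j)}{\beta\big(1,N(\delta_j)\log(1/\delta_j)\big)}\to\infty .$$

**System Description.** Put $\eta_j=1/j!$ for $j\ge3$. Let $\theta$ be a smooth function with values in $[0,1]$ that is supported in $[1,2]$ and equals $1$ on a subinterval. For numbers $\varepsilon_j\in(0,1]$ chosen below, put

$$g(v)=v^3e^{-1/v^2}\Big(1-\sum_{j\ge3}(1-\varepsilon_j)\,\theta(|v|/\eta_j)\Big),\qquad g(0)=0.$$

The summands have disjoint supports, so $g(v)>0$ for $v>0$. The $i$-th derivative of the bracket is $O(|v|^{-i})$ near $0$, so $g$ is $C^\infty$. Also $g'$ is bounded below.

With $h(v)=v^2/(1+v^2)$, the modes $p\in\{0,1\}$ are

$$\dot u=h(v)u-u^3+p,\qquad\dot v=-g(v).$$

**Analysis.** *Stability.* Define $Z(t)$ by $\int_{Z(t)}^\infty dv/g(v)=t$. Then $Z$ decreases from $\infty$ to $0$, and every solution has $|v(t)|\le Z(t)$.

For two solutions in the same mode, put $U=u-u'$. We have $u^2+uu'+u'^2\ge\frac38u'^2+\frac18U^2$. Completing a square gives

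$$\tfrac12\tfrac d{dt}U^2\le h(v)U^2+\tfrac23\big(h(v)-h(v')\big)^2-\tfrac18U^4 .\tag{11}$$

The function $h$ is bounded and Lipschitz, and $g'$ is bounded below. So distances grow by a factor of at most $e^{L't}$, for some $L'>0$.

On $[t/2,t]$, both $h(v)$ and $h(v')$ lie in $[0,Z(t/2)^2]$. There (11) gives $\frac d{dt}U^2\le-U^4/10$ whenever $|U|\ge4Z(t/2)$. Hence $U(t)^2\le\max(16Z(t/2)^2,20/t)$. The distance between the two solutions at time $t$ is therefore at most

$$\rho(t)=6Z(t/2)+5/\sqrt t .$$

For $r>0$, let $s_r$ solve $re^{L's}=\rho(s)$. The system is $\delta$-GUAS with the bound $\beta(r,t)=\min(\rho(t),\rho(s_r))$, where $\beta(0,t)=0$.

*The error.* Take $\mathbf p=(1,0,0,\dots)$ and $v(0)=1$. In mode $1$ we have $0\le\dot u\le2$ for $u\in[-1,0]$. So $u(0)=-1$ gives $u(\tau)<0$, while $u(0)=0$ gives $u(\tau)>0$. Choose $u(0)\in[-1,0]$ with $u(\tau)=0$. The nominal $u$ then vanishes for all $t\geq\tau$.

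With the switch delayed by $\delta<1/4$, we have $u(\tau+\delta)\ge\delta/2$. Afterwards $\dot u\ge\eta_j^2u/4$ as long as $v\ge\eta_j$ and $u\le\eta_j/2$.

The condition $v\ge\eta_j$ holds until the time $T_j=\int_{\eta_j}^1dv/g(v)$. Define $\delta_j$ by

$$T_j=\tfrac12+4\eta_j^{-2}\log(1/\delta_j).$$

For $\delta=\delta_j<1/4$, this leaves enough time for $u$ to grow by the factor $1/\delta_j$. So $u$ must reach $\eta_j/2$, and $E(\delta_j)\ge\eta_j/2$.

*Choice of the $\varepsilon_j$.* The function $Z$ reaches $2\eta_{j+1}$ at a time $T_j+c_j$, where $c_j$ does not depend on any $\varepsilon_i$. Put $t_j=N(\delta_j)\log(1/\delta_j)$.

Fix the earlier parameters and let $\varepsilon_j\to0$. Then $T_j\to\infty$, $\delta_j\to0$ and $t_j/T_j\to\infty$. We can therefore choose $\varepsilon_j$ so that

$$\delta_j<\frac1{j+2},\qquad t_j\ge2(T_j+c_j),\qquad t_j\ge\frac{25}{\eta_{j+1}^2}.$$

Later choices do not affect these inequalities. They give $\beta(1,t_j)\le\rho(t_j)\le13\eta_{j+1}$. Thus

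$$\frac{E(\delta_j)}{\beta(1,t_j)}\ge\frac{j+1}{26}\to\infty .\qquad∎$$
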